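# Sharp Consistency Thresholds for Sobolev-Regularized Pairwise Alignment of Noisy Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu (2026) aligns two curves by minimizing a derivative-free mismatch plus a Sobolev penalty on the centered log-derivative of the warp, and proves consistency for curves observed continuously and without noise. We study the same estimators when both curves are sampled at $n+1$ points with non-vanishing Gaussian noise and are not smoothed. For the Standard and Symmetric $\mathbb L^2$ mismatches, we prove consistency in the Sobolev norm when the penalty weight lies above $\kappa\sigma^2/\log^2 n$ and inconsistency when it lies below. The constant $\kappa$ is given by a variational formula, and its largest value over all signals is computed explicitly. The Jacobian-weighted estimator diverges for every vanishing penalty weight, and no non-affine Jacobian weight is consistent for all warps. A backward mismatch, used with the same penalty, lowers the threshold to the exact order $\sigma^2n^{-1/3}$. The consistency results cover every continuous signal for which the warp is identifiable.

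## 1. Introduction

Two recordings of one process rarely run on the same clock. Pairwise registration looks for an increasing map $\gamma$ of $I=[0,1]$ onto itself such that $f\approx g\circ\gamma$. Penalized least-squares criteria for this task go back at least to Ramsay and Li (1998). They are prone to *pinching*, in which the warp becomes nearly singular in order to hide a difference in amplitude (Marron et al., 2015). The Fisher–Rao approach avoids pinching but requires derivatives of the curves (Srivastava et al., 2011).

Guarantees for noisy data usually begin by making the noise small. Wang and Gasser (1997), Chakraborty and Panaretos (2021) and Chen and Müller (2022) smooth each curve before registering it. Regularization theory lets the norm of the noise tend to zero (Engl et al., 1989; Kirisits and Scherzer, 2017). In imaging, it is known that interpolated noise biases squared-difference criteria (Rohde et al., 2009) and that symmetric criteria can be more sensitive to noise than asymmetric ones (Tward et al., 2018).

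Wu (2026) proposed to register the raw curves, with a second-order Sobolev penalty on the Centered Log-Ratio (CLR) transform of $\gamma$. The motivation is robustness to noise, but the consistency results (Propositions 4–6 there) assume noise-free, continuously observed, piecewise strictly monotone signals. We are not aware of a consistency theorem for these estimators under noise. We prove one and show that its conditions are sharp. There are three contributions.

1. *An exact threshold for the Standard and Symmetric mismatches.* Consistency survives noise in both curves if the penalty weight exceeds $\kappa\sigma^2/\log^2n$, and fails below that level. The cause of failure is pinching driven by noise, which occurs even when the amplitudes agree exactly.

2. *A mismatch with a polynomial threshold.* Weighting the residual by $\gamma'$ lowers the threshold to the exact order $\sigma^2n^{-1/3}$. The tolerable noise level rises from $o(\log n)$ to $o(n^{1/6})$.

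3. *A classification of Jacobian weights.* Only affine weights can be consistent for all warps. The square-root weight, which is consistent without noise, always diverges.

Section 2 describes the warping space and the data. Section 3 defines the estimators and the constant $\kappa$. Section 4 states the main theorems, and Section 5 discusses their scope. The proofs are in the Appendices.

## 2. Warping Space and Observation Model

### 2.1. Review: The CLR Representation

Following Ma et al. (2024) and Wu (2026), let
$$
\mathbb H=\Big\{\psi\in W^{2,2}(I):\int_0^1\psi=0\Big\},\qquad 
\|\psi\|_{\mathbb H}^2=\int_0^1(\psi')^2+(\psi'')^2,\qquad 
\gamma_\psi(t)=\frac{\int_0^te^{\psi}}{\int_0^1e^{\psi}} .
$$
We also use $\|\cdot\|_{\mathbb H}$ as a seminorm on $W^{2,2}(I)$. Let $\mathbb H_d$ be the space of centered $C^2$ cubic splines with $d$ equal pieces, and put $\mathbb H_\infty=\mathbb H$.

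We write $V(h)$ for total variation, $\|h\|_{BV}=\|h\|_\infty+V(h)$, and $\operatorname{osc}h=\max h-\min h$. The norm $\|\cdot\|_{BV}$ is submultiplicative and is unchanged by composition with a warp.

**Lemma 1 (Stretching and Compression).** *Let $\gamma=\gamma_\psi$ and $R_\psi=1+\|\psi\|_{\mathbb H}$. With an absolute constant $C$,*
$$
\|\gamma'\|_{BV}\le CR_\psi,\quad \|\gamma''\|_\infty\le CR_\psi^2,\quad \|\gamma\|_{W^{3,2}}\le CR_\psi^3,\quad \|1/\gamma'\|_{BV}\le R_\psi e^{\|\psi\|_{\mathbb H}} .
$$

The proof is in Appendix A.1. The slope can be only polynomially large in $\|\psi\|_{\mathbb H}$, but it can be exponentially small. This asymmetry accounts for the two different thresholds below.

### 2.2. Signals and Data

**Definition 1 (Nowhere Flat Signal).** A signal $g\in C(I)$ is *nowhere flat* if it is not constant on any interval of positive length.

Throughout, $g$ is nowhere flat, $\psi_0\in\mathbb H$, $\gamma_0=\gamma_{\psi_0}$ and $f=g\circ\gamma_0$. This class contains the "reasonable" signals of Wu (2026), which are piecewise strictly monotone and so have bounded variation. It also contains almost every Brownian path. The condition cannot be dropped: if $g$ is constant on an interval, composing $\gamma_0$ with a smooth diffeomorphism supported there does not change $f$.

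We observe
$$
Y_i=f(i/n)+\sigma_n\xi_i,\qquad Z_i=g(i/n)+\sigma_n\eta_i,\qquad i=0,\dots,n,
$$
where the $\xi_i,\eta_i$ are independent standard normal variables and $0<\sigma_n\to\sigma\in(0,\infty]$. If $\sigma=\infty$, we read $\sigma^{-2}$ as $0$. Let $F$ and $G$ be the piecewise linear interpolants of $(Y_i)$ and $(Z_i)$.

We measure the roughness of $g$ by the $K$-functional
$$
K_n=\inf_{h\in C(I)}\big\{\|g-h\|_\infty+n^{-1/3}\|h\|_{BV}\big\}.
$$
For every $g$ we have $K_n\to0$ and $K_n\ge n^{-1/3}\|g\|_\infty$. If $g$ has bounded variation, then $K_n=O(n^{-1/3})$. If $g$ is $\alpha$-Hölder, interpolation on $\lceil n^{1/3}\rceil$ cells gives $K_n=O(n^{-\alpha/3})$.

## 3. Sobolev-Regularized Alignment of Noisy Signals

### 3.1. The Objective and Mismatch Options

For a $C^1$ weight $w:(0,\infty)\to(0,\infty)$, define
$$
\widehat D_w(\psi)=\int_0^1(F-G\circ\gamma_\psi)^2\,w(\gamma_\psi'),\qquad 
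\mathcal O_n(\psi)=\widehat D_w(\psi)+\lambda_n\|\psi\|_{\mathbb H}^2 .
$$
Let $D_w$ be the same mismatch with $f,g$ in place of $F,G$. As in Wu (2026), we always assume $0<\lambda_n\to0$ and $d_n\to\infty$. The value $d_n=\infty$ is allowed.

The estimator $\hat\psi_n$ is any measurable global minimizer of $\mathcal O_n$ over $\mathbb H_{d_n}$, and $\hat\gamma_n$ is its warp. Minimizers exist because the penalty is coercive and weakly lower semicontinuous, while $\widehat D_w$ is nonnegative and weakly sequentially continuous. We call $\hat\psi_n$ *consistent* if $\|\hat\psi_n-\psi_0\|_{\mathbb H}\to0$ in probability.

Up to a constant factor, the affine weights are $w_a(p)=a+(1-a)p$ with $0\le a\le1$. We write $D^a$ and $\widehat D^a$ for their mismatches. Keeping Wu's numbering, the cases of interest are:

- **Standard $\mathbb L^2$ (Method 1):** $a=1$.
- **Symmetric $\mathbb L^2$ (Method 2):** $a=1/2$; see Tagare et al. (2009).
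- **Jacobian-weighted $\mathbb L^2$ (Method 4):** $w(p)=\sqrt p$.
- **Backward $\mathbb L^2$:** $a=0$, so that $\widehat D^0(\psi)=\int_0^1(F\circ\gamma_\psi^{-1}-G)^2$.

We omit Method 3, whose mismatch does not in general vanish at $\psi_0$ even without noise.

### 3.2. Stability of Approximate Minimizers

Our sufficiency results use two conditions.

- **(C1)** There are $\tilde\psi_n\in\mathbb H_{d_n}$ with $\tilde\psi_n\to\psi_0$ in $\mathbb H$ and $D_w(\tilde\psi_n)=o(\lambda_n)$.
- **(C2)** $\sigma_n^2K_n=o(\lambda_n)$.

Condition (C1) is Wu's approximation condition, and it holds automatically if $d_n=\infty$. For signals of bounded variation, (C2) says that $n^{1/3}\lambda_n/\sigma_n^2\to\infty$.

**Proposition 1 (Deterministic Stability).** *Assume (C1), and let $\psi_n\in\mathbb H$ satisfy*
$$
D_w(\psi_n)+\lambda_n\|\psi_n\|_{\mathbb H}^2\le D_w(\tilde\psi_n)+\lambda_n\|\tilde\psi_n\|_{\mathbb H}^2+o(\lambda_n)R_{\psi_n}^2 .
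$$
*Then $\psi_n\to\psi_0$ in $\mathbb H$ and $D_w(\psi_n)=o(\lambda_n)$.*

With zero remainder, this extends Wu's noise-free results to nowhere flat signals. Apart from the identifiability step, the proof in Appendix A.2 is the usual Tikhonov argument (Engl et al., 1989; Wu, 2026).

### 3.3. Noise-Induced Pinching and the Critical Constant

The following heuristic motivates the definition of $\kappa$. Linearly interpolated unit noise has average variance
$$v=2/3.$$
If $\gamma$ passes through many sampling cells on every interval, noise adds about $2v\sigma^2\int w(\gamma')$ to the mismatch. For $w=w_a$ this is a constant.

On an interval where $\gamma'\ll1/n$, however, $G\circ\gamma$ is nearly constant, and the warp can save $av\sigma^2$ per unit length. If $\gamma'=n^{-u}$, the saving is available where $u$ exceeds $1$. Its price is only $\lambda_n\|u\|_{\mathbb H}^2\log^2n$, plus a loss of fit.

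**Definition 2 (Pinching Profile).** A *profile* is a pair $(u,\beta)$, where $u\in W^{2,2}(I)$ has $\min u=0$ and $\max u\ge1$, and $\beta$ is the distribution function of a probability measure on $\{u=0\}$. Its loss of fit is
$$
M(u,\beta)=a\int_{\{u<1\}}(f-g\circ\beta)^2+a\sum_J\int_J(f-\bar f_J)^2+(1-a)\int_0^1(f\circ\beta^{-1}-g)^2 .
$$
Here $J$ runs over the components of $\{u>1\}$, $\bar f_J$ is the mean of $f$ on $J$, and $\beta^{-1}$ is the quantile function. For $0<a\le1$, set
$$
\kappa=\sup_{(u,\beta)}\frac{av\,|\{u\ge1\}|-\sigma^{-2}M(u,\beta)}{\|u\|_{\mathbb H}^2}.
$$

**Proposition 2 (Size of the Critical Constant).** *Let*
$$
\kappa_0=\max_{0\le\tau\le1}\,(1-\tau)\Big(\tau-\frac{\sinh\tau\,\sinh(1-\tau)}{\sinh1}\Big)\approx0.153 .
$$
*Then $\kappa>0$ and $av\kappa_0-\sigma^{-2}(\operatorname{osc}g)^2\le\kappa\le av\kappa_0$. The upper bound is strict if $\sigma<\infty$.*

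The proof is in Appendix A.3.

## 4. Asymptotic Consistency Under Noise

### 4.1. Methods 1 and 2: Standard and Symmetric $\mathbb L^2$

**Theorem 1 (Logarithmic Threshold).** *Let $w=w_a$ with $0<a\le1$, and put $L_n=\lambda_n\sigma_n^{-2}\log^2n$.*

*(i) If (C1) and (C2) hold and $\liminf L_n>\kappa$, then $\hat\psi_n$ is consistent.*

*(ii) If $\liminf L_n<\kappa$, then $\limsup P\big(\|\hat\psi_n\|_{\mathbb H}>\tfrac18\log n\big)>0$. In particular, $\hat\psi_n$ is not consistent.*

Part (ii) holds however slowly $d_n$ grows, so a small basis does not prevent the failure. In part (i), (C2) is automatic if $g$ is Hölder or has bounded variation. For such signals (C1) is also automatic when $d_n\ge n^c$ for some $c>0$: take the centered complete spline interpolant of $\psi_0$ (de Boor, 2001). The theorem is proved in Appendices C.1 and C.2.

### 4.2. The Backward $\mathbb L^2$ Mismatch

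When $a=0$, the weight vanishes where the warp stalls, and the saving described in Section 3.3 disappears. What remains is the chance correlation between the two noise sequences.

**Theorem 2 (Polynomial Threshold).** *Let $w(p)=p$.*

*(i) If (C1) and (C2) hold, then $\hat\psi_n$ is consistent and $\|f-g\circ\hat\gamma_n\|_2^2=o_P(\lambda_n)$.*

*(ii) If $g$ has bounded variation and $d_n=\infty$, then $\hat\psi_n$ is consistent if and only if $n^{1/3}\lambda_n/\sigma_n^2\to\infty$.*

Neither theorem assumes an a priori bound on the candidate warps. Theorem 2 is proved in Appendix C.3.

### 4.3. Method 4 and Other Non-Affine Weights

**Theorem 3 (Inconsistency of Non-Affine Weights).**

*(i) If $g$ has bounded variation and $\hat\psi_n$ is consistent, then $w$ is affine on the range of $\gamma_0'$.*

*(ii) If $w(p)=\sqrt p$, then $\|\hat\psi_n\|_{\mathbb H}\to\infty$ in probability, for every $g$ and $\psi_0$.*

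The proof is in Appendix C.4. The range of $\gamma_0'$ can contain any compact subinterval of $(0,\infty)$, so only affine weights can be consistent for all warps. Symmetry of the mismatch under $(f,g,\gamma)\mapsto(g,f,\gamma^{-1})$ corresponds to $w(p)=p\,w(1/p)$. Hence, up to scale, Method 2 is the only symmetric mismatch in this family that can be consistent for all warps.

### 4.4. Comparison of the Formulations

**Corollary 1 (Noise Tolerance, Tuning and Accuracy).** *Let $w=w_a$ and $d_n=\infty$, and let $g$ have bounded variation.*

*(i) For $a>0$, some sequence $\lambda_n\to0$ gives consistency if and only if $\sigma_n=o(\log n)$. For $a=0$, the corresponding condition is $\sigma_n=o(n^{1/6})$.*

*(ii) Let $a>0$ and $\sigma<\infty$. A sequence $\lambda_n\to0$ gives consistency for every such $g$ and every $\psi_0$ if and only if*
$$\liminf\lambda_n\log^2n\ \ge\ \tfrac23\,a\,\kappa_0\,\sigma^2 .$$

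*(iii) Let $\sigma<\infty$ and $\psi_0\ne0$, and let $g$ be Lipschitz. If $a>0$ and $\hat\psi_n$ is consistent, there is $c>0$ such that $\|f-g\circ\hat\gamma_n\|_2\ge c/\log^2n$ with probability tending to one. If $a=0$ and $\lambda_n=n^{-1/3}\log n$, the same error is $o_P(n^{-1/6}\sqrt{\log n})$.*

The proof is in Appendix C.5. Table 1 summarizes the results in this setting.

**Table 1.** Behavior of the mismatch formulations under noise.

| Mismatch | Weight | Threshold for $\lambda_n$ | Tolerable $\sigma_n$ |
|---|---|---|---|
| Standard | $1$ | $\kappa\sigma_n^2/\log^2n$ | $o(\log n)$ |
| Symmetric | $(1+\gamma')/2$ | $\kappa\sigma_n^2/\log^2n$ | $o(\log n)$ |
| Jacobian-weighted | $\sqrt{\gamma'}$ | never consistent | no fixed positive level |
| Backward | $\gamma'$ | order $\sigma_n^2n^{-1/3}$ | $o(n^{1/6})$ |

## 5. Discussion

The Sobolev CLR penalty does permit consistent registration of unsmoothed data. However, mismatches that are all consistent without noise behave very differently once noise is present. The Standard and Symmetric mismatches need so large a penalty that their error decays only logarithmically. The backward mismatch attains a polynomial rate with the same penalty, at the cost of symmetry.

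Several questions remain. For an individual signal, Theorem 1 leaves the case $\liminf L_n=\kappa$ undecided. The constant $v=2/3$ is specific to linear interpolation, and we have treated only Gaussian noise. The necessity in Theorem 2 concerns the full space $\mathbb H$, and a small basis may tolerate a smaller penalty.

The thresholds describe these estimators and are not minimax bounds, since presmoothing can do better for smooth signals. They are also asymptotic statements about global minimizers. They therefore do not conflict with the gradient-descent experiments of Wu (2026), which use a fixed sample size.

# Appendices

Constants $c,C>0$ may depend on $g$, $\psi_0$, $w$ and $\inf_n\sigma_n$. We write $\gamma=\gamma_\psi$ and $\|\psi\|=\|\psi\|_{\mathbb H}$.

## Appendix A. Proofs of the Deterministic Results

### A.1. Proof of Lemma 1

We have $\operatorname{osc}\psi\le\|\psi'\|_1\le\|\psi\|$ and $\|\psi'\|_\infty\le\|\psi'\|_1+\|\psi''\|_1\le\sqrt2\|\psi\|$. Since $\int\gamma'=1$, the slope equals $1$ somewhere, and
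$$V(\gamma')=\int|\psi'|\gamma'\le\sqrt2\|\psi\|.$$
This gives the first bound. The next two follow from $\gamma''=\psi'\gamma'$ and $\gamma'''=(\psi''+(\psi')^2)\gamma'$. Finally, $1/\gamma'\le e^{\|\psi\|}$ and $V(1/\gamma')=\int|\psi'|/\gamma'\le\|\psi\|e^{\|\psi\|}$. ∎

We record two further facts. Since $W^{2,2}$ is a Banach algebra, the map $\psi\mapsto\gamma_\psi\in W^{3,2}$ is Lipschitz on bounded subsets of $\mathbb H$. Also, if $g$ has bounded variation and $\delta=\|\gamma-\gamma_0\|_\infty$, Fubini's theorem gives
$$
\int_0^1|g\circ\gamma-f|\le\int_0^1|dg|\big([\gamma_0(t)-\delta,\gamma_0(t)+\delta]\big)\,dt\le C\delta. \tag{1}
$$

### A.2. Proof of Proposition 1

Dividing the hypothesis by $\lambda_n$ shows that $\limsup\|\psi_n\|\le\|\psi_0\|$. It follows that $D_w(\psi_n)\to0$. Weak convergence in $\mathbb H$ implies uniform convergence, so every weak limit point $\psi^*$ has $D_w(\psi^*)=0$. Thus $g\circ\tau=g$, where $\tau=\gamma_{\psi^*}\circ\gamma_0^{-1}$.

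Suppose that $\{s:\tau(s)\neq s\}$ has a component $J$. The iterates under $\tau$ of all points of $J$ converge to the same endpoint of $J$. By continuity $g$ is constant on $J$, which is excluded. Hence $\psi^*=\psi_0$.

So $\psi_n\to\psi_0$ weakly, and the norm bound makes the convergence strong. Finally, $D_w(\psi_n)/\lambda_n\le\|\tilde\psi_n\|^2-\|\psi_n\|^2+o(1)\to0$. ∎

### A.3. Proof of Proposition 2

*1. The constant $\kappa_0$.* The space $W^{1,2}(I)$, with squared norm $\int p^2+(p')^2$, has the positive reproducing kernel
$$
k(s,t)=\frac{\cosh(1-|s-t|)+\cosh(1-s-t)}{2\sinh1}.
$$
Hence $(\int_Ju')^2\le\|u\|^2\iint_{J\times J}k$ for every interval $J$. When $|J|=\tau$, the double integral is a convex, symmetric function of the position of $J$. It is therefore largest at $J=[0,\tau]$, where it equals
$$Q(\tau)=\tau-\sinh\tau\,\sinh(1-\tau)/\sinh1 .$$

If a profile has $|\{u\ge1\}|=1-\tau$, then $u$ passes between $0$ and $1$ within a distance $\tau$. Thus $\|u\|^2\ge1/Q(\tau)$. Equality holds for the increasing function with $u(0)=0$ and $u'=Q(\tau)^{-1}\int_0^\tau k(s,\cdot)\,ds$. Therefore
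$$\sup|\{u\ge1\}|/\|u\|^2=\kappa_0 .$$
The two-sided bound follows, because $\|u\|\ge1$ and $0\le M\le(\operatorname{osc}g)^2$.

*2. Positivity.* Let $J=[\frac12,\frac12+3\ell]$. Take a smooth $u\ge0$ that vanishes outside $J$ and is at least $1$ on the middle third of $J$. Obtain $\beta$ from $\gamma_0$ by moving the mass of $J$ to an endpoint of $J$. Then $M\le C\ell(\operatorname{osc}_Jf)^2=o(\ell)$, while $|\{u\ge1\}|\ge\ell$. For small $\ell$ the ratio defining $\kappa$ is positive.

*3. Strictness.* Suppose that $\sigma<\infty$ and $\kappa=av\kappa_0$. A maximizing sequence $(u_j,\beta_j)$ then has bounded norms and satisfies $M(u_j,\beta_j)\to0$. Along a subsequence $u_j$ converges uniformly, so there is a fixed interval $J$ on which eventually $0<u_j<1$. There $\beta_j$ is constant, and so $M(u_j,\beta_j)\ge a\int_J(f-\bar f_J)^2>0$. This is a contradiction. ∎

## Appendix B. Uniform Control of the Noise

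Let $e_0,\dots,e_n$ be the hat functions of the grid. Put $\xi=\sum\xi_ie_i$ and $\eta=\sum\eta_ie_i$, and let $f_n,g_n$ be the linear interpolants of $f,g$. Then $F=f_n+\sigma_n\xi$ and $G=g_n+\sigma_n\eta$. All $O_P$ and $o_P$ terms are uniform over the stated range of warps and intervals.

### B.1. Partial Integrals

**Lemma 2.** *Let $\zeta$ be one of $\xi,\ \eta,\ \xi^2-v,\ \eta^2-v$. Over all intervals $J\subset I$,*
$$
\int_J\zeta=O_P(n^{-1/2}),\qquad \int_J\zeta=\big(\sqrt{|J|/n}+1/n\big)\,O_P(\log n).
$$

*Proof.* The integral of $\eta^2$ over the $i$th cell is $(\eta_{i-1}^2+\eta_{i-1}\eta_i+\eta_i^2)/(3n)$, which has mean $v/n$. In all four cases, therefore, the cell integrals are $1/n$ times centered, identically distributed, sub-exponential variables. The odd-indexed ones are independent, and so are the even-indexed ones.

Kolmogorov's maximal inequality gives the first bound. Bernstein's inequality and a union bound over the $O(n^2)$ runs of consecutive cells give the second. Incomplete cells contribute $O_P(n^{-1}\log n)$. ∎

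We combine this with the integration-by-parts bound
$$
\Big|\int_J\phi\,\zeta\Big|\le\|\phi\|_{BV(J)}\sup_{J'\subset J}\Big|\int_{J'}\zeta\Big|, \tag{2}
$$
which holds for any integrable $\zeta$, with the supremum taken over subintervals.

### B.2. Correlation Between the Two Noises

Define $X_w(\psi)=\int\xi\,(\eta\circ\gamma)\,w(\gamma')$, and write $X^a$ when $w=w_a$.

**Lemma 3.**

*(a) Over all of $\mathbb H$, $X^0(\psi)=R_\psi^2\,O_P(n^{-1/3})$ and $X^1(\psi)=R_\psi^2\,O_P(n^{-1/3}\sqrt{\log n})$.*

*(b) For every $w$, $X_w=o_P(1)$ on bounded subsets of $\mathbb H$.*

*(c) For $0<\varepsilon\le1$, $\ \limsup_n n^{1/3}E\sup_{\|\psi-\psi_0\|\le\varepsilon}|X^0(\psi)|\le C\varepsilon^{1/6}$.*

*Proof.* We use two standard results.

- A ball of radius $A$ in $W^{k,2}(I)$, $k\ge1$, has sup-norm metric entropy at most $C_k(A/\delta)^{1/k}$ at scale $\delta$ (Birman and Solomjak, 1967).
- For a centered separable Gaussian process, $E\sup_{s,t}|X_s-X_t|\le C\int_0^\infty\sqrt{\log N(\delta)}\,d\delta$, where $N$ is the covering number in the canonical metric (Dudley, 1967).

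Condition on $\eta$. The variable $\int\xi\phi$ is centered Gaussian, with variance $\sum_i(\int e_i\phi)^2\le\|\phi\|_2^2/n$. We apply this to $\phi_\psi=(\eta\circ\gamma)q$, where $q=w(\gamma')$.

Let $\eta^*(s)=\max\{|\eta_j|:|j-ns|\le2\}$. Then $|\eta|\le\eta^*$. Treating $|s-s'|\le1/n$ and $|s-s'|>1/n$ separately gives
$$|\eta(s)-\eta(s')|\le2n|s-s'|\,\big(\eta^*(s)+\eta^*(s')\big).$$

Consider a set $\Psi\subset\mathbb H$ with three properties: its warps lie in a $W^{3,2}$ ball of radius $A$, its weights satisfy $\|q\|_{W^{1,2}}\le A'$, and $\|(\eta^*\circ\gamma)q\|_2\le B$ throughout. For two members of $\Psi$,
$$
|\phi_\psi-\phi_{\tilde\psi}|\le|\eta\circ\gamma-\eta\circ\tilde\gamma|\min(q,\tilde q)+\|\eta\|_\infty|q-\tilde q|,
$$
and therefore
$$
\|\phi_\psi-\phi_{\tilde\psi}\|_2\le4Bn\|\gamma-\tilde\gamma\|_\infty+\|\eta\|_\infty\|q-\tilde q\|_\infty .
$$
The class $\{\phi_\psi\}$ thus has $L^2$ norms at most $B$ and $L^2$ entropy at most $C(ABn/\delta)^{1/3}+CA'\|\eta\|_\infty/\delta$. Dudley's bound gives
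$$
E_\xi\sup_\Psi|X_w|\le Cn^{-1/2}\Big[B+B(An)^{1/6}+(BA'\|\eta\|_\infty)^{1/2}\Big]. \tag{3}
$$
Note that $E\|\eta^*\|_2^2\le5$ and $E\|\eta\|_\infty^2\le C\log n$.

Take $\Psi=\{R_\psi\le R\}$, so that $A=CR^3$ by Lemma 1. For $q=\gamma'$ we may take $A'=CR^2$ and, by a change of variables, $B=C\sqrt R\,\|\eta^*\|_2$. Then (3) gives $E\sup_\Psi|X^0|\le CR^{5/4}n^{-1/3}$. For $q=1$, take $A'=1$ and $B=\|\eta\|_\infty$ to get $E\sup_\Psi|X^1|\le CR^{1/2}n^{-1/3}\sqrt{\log n}$. Dividing by $R^2$ and summing over $R=2^j$ proves (a).

For (b), $A$ and $A'$ are bounded and $B$ is a constant multiple of $\|\eta\|_\infty$. For (c), take $A=C\varepsilon$, $A'=C$ and $B=C\|\eta^*\|_2$. ∎

### B.3. Expansion of the Mismatch

**Lemma 4.** *Let $q=w(\gamma')$ and $S=\|q\|_{BV}+\|q/\gamma'\|_{BV}$. Over any subset of $\mathbb H$ on which $\int q$ is bounded,*
$$
\widehat D_w(\psi)=D_w(\psi)+\sigma_n^2\Big[2v\int q-2X_w(\psi)+(1+Sn^{-1/6})\,O_P(K_n)\Big].
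$$
*If $g$ has bounded variation, the last term can be replaced by $S\,O_P(n^{-1/2})$.*

*Proof.* With $r=f_n-g_n\circ\gamma$,
$$
\widehat D_w=\int r^2q+2\sigma_n\int r\,(\xi-\eta\circ\gamma)\,q+\sigma_n^2\int(\xi^2+\eta^2\circ\gamma)\,q-2\sigma_n^2X_w .
$$
For $\zeta$ as in Lemma 2, inequality (2) and the substitution $s=\gamma(t)$ give
$$
\Big|\int\phi\,\zeta\,q\Big|+\Big|\int\phi\,(\zeta\circ\gamma)\,q\Big|\le S\,\|\phi\|_{BV}\,O_P(n^{-1/2}). \tag{4}
$$
Taking $\phi=1$ shows that the third integral is $2v\int q+S\,O_P(n^{-1/2})$. Since $|x|\le1+x^2$, it also shows that $\int(|\xi|+|\eta\circ\gamma|)q\le C+S\,O_P(n^{-1/2})$.

Let $h$ be continuous with bounded variation. Define $r^h$ like $r$, with $h\circ\gamma_0$ and $h$ in place of $f$ and $g$. Linear interpolation increases neither the supremum norm nor the variation. Hence $\|r-r^h\|_\infty\le2\|g-h\|_\infty$ and $\|r^h\|_{BV}\le2\|h\|_{BV}$. By (4), the second integral is bounded in absolute value by
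$$
O_P(1)\big[(1+Sn^{-1/2})\|g-h\|_\infty+Sn^{-1/2}\|h\|_{BV}\big].
$$
The $L^1$ interpolation errors of $h$ and $h\circ\gamma_0$ are at most $V(h)/n$, so
$$
\Big|\int r^2q-D_w\Big|\le C\int\big(|f_n-f|+|g_n-g|\circ\gamma\big)q\le C\|g-h\|_\infty+CS\,V(h)/n .
$$
Now choose $h$ with $\|g-h\|_\infty+n^{-1/3}\|h\|_{BV}\le2K_n$, and use $n^{-1/3}\le CK_n$ and $\inf\sigma_n>0$. For the last assertion take $h=g$. ∎

Let $\mathcal B_n=\{\psi\in\mathbb H:\|\psi\|\le\frac18\log n\}$. For $w=w_a$ we have $\int q=1$, and Lemma 1 gives $S\le Cn^{1/6}$ on $\mathcal B_n$. Lemmas 3 and 4 therefore yield
$$
\widehat D^a=D^a+\sigma_n^2\big[2v+O_P(K_n+n^{-1/3}\log^3n)\big]\qquad\text{on }\mathcal B_n. \tag{5}
$$

### B.4. Warps of Logarithmic Norm

For a measurable set $U\subset I$, put $T_n(\psi;U)=\sigma_n^{-2}\int_U(f_n-G\circ\gamma)^2$.

**Lemma 5.** *Fix $A>0$ and $0<\theta<1$. Over $\|\psi\|\le A\log n$,*
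$$
\sigma_n^{-2}\widehat D^a(\psi)=(2-a)v+(1-a)\sigma_n^{-2}\int_0^1(f\circ\gamma^{-1}-g)^2+a\,T_n(\psi;I)+o_P(1). \tag{6}
$$
*Over the same $\psi$ and all intervals $J$ on which $\gamma'\ge n^{-\theta}$,*
$$
T_n(\psi;J)=v|J|+\sigma_n^{-2}\int_J(f-g\circ\gamma)^2+o_P(1). \tag{7}
$$

*Proof.* Constants may depend on $A$. Write $\widehat D^a=(1-a)\widehat D^0+a\widehat D^1$. For $q=\gamma'$ we have $S\le C\log n$, so Lemmas 3 and 4 give $\widehat D^0=D^0+\sigma_n^2(2v+o_P(1))$. Next,
$$
\sigma_n^{-2}\widehat D^1=T_n(\psi;I)+\int\xi^2+2\sigma_n^{-1}\int r\xi-2X^1 .
$$
Here $\int\xi^2=v+o_P(1)$ and $X^1=o_P(1)$. Replacing $r$ by $r^h$ and using (2) shows that $\int r\xi=o_P(1)$. This proves (6).

For (7), let $\zeta\in\{\eta,\eta^2-v\}$. Split any subinterval $J'\subset J$ into at most $\lceil\log n\rceil$ pieces of length at most $1/\log n$. Consider one piece $J''$, and let $p=\min_{J''}\gamma'\ge n^{-\theta}$. Since $|\psi'|\le C\log n$, we have $\gamma'\le Cp$ on $J''$ and $\|1/\gamma'\|_{BV(J'')}\le C/p$. A change of variables, (2) and Lemma 2 give
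$$
\Big|\int_{J''}\zeta\circ\gamma\Big|\le p^{-1}\big(\sqrt{p/n}+1/n\big)O_P(\log n)=O_P\big(n^{-(1-\theta)/2}\log n\big).
$$
Summing over the pieces gives $\sup_{J'\subset J}|\int_{J'}\zeta\circ\gamma|=o_P(1)$.

In particular $\int_J\eta^2\circ\gamma=v|J|+o_P(1)$. By (2) and the Cauchy–Schwarz inequality,
$$
\Big|\int_Jr\,(\eta\circ\gamma)\Big|\le2\|g-h\|_\infty(1+o_P(1))+\|h\|_{BV}\,o_P(1)
$$
for each fixed $h$, so this integral is $o_P(1)$. Since $f_n\to f$ and $g_n\to g$ uniformly, (7) follows. ∎

## Appendix C. Proofs of the Consistency Results

To prove convergence in probability, it suffices to prove almost sure convergence along a further subsequence of any given subsequence. In the sufficiency proofs we may therefore assume that countably many $o_P(1)$ terms tend to zero almost surely, and argue at a fixed outcome.

### C.1. Proof of Theorem 1(i)

This proof and the next follow the pattern of $\Gamma$-convergence, with a lower bound matched by a recovery sequence (Braides, 2002).

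*1. A logarithmic bound.* By (5),
$$
\sigma_n^{-2}\mathcal O_n(\hat\psi_n)\le\sigma_n^{-2}\mathcal O_n(\tilde\psi_n)=2v+o_P(1). \tag{8}
$$
Put $A=\sqrt{2/\kappa}$. We assume almost sure convergence to zero of the remainders in (6), in (7) for rational $\theta$, and in (8), and also of $\|\eta\|_\infty/\log n$. Since $L_n>\kappa$ eventually and $2v<2$, (8) gives $\|\hat\psi_n\|\le A\log n$ for large $n$.

*2. Passage to a profile.* Suppose that $\hat\psi_n\notin\mathcal B_n$ infinitely often, and put $u_n=-\log\hat\gamma_n'/\log n$. Along these indices, $\frac18\le\|u_n\|\le A$. Also $\min u_n\to0$, because $1\le\max\hat\gamma_n'\le C\log n$.

Pass to a subsequence along which:

- $u_n\to u$ weakly in $W^{2,2}$ and uniformly;
- $\|u_n\|\to N\ge\max(\|u\|,\frac18)$;
- the probability measures $d\hat\gamma_n$ converge weakly to $d\beta$.

Then $\min u=0$. For each $\varepsilon>0$, $\hat\gamma_n'\to0$ uniformly on $\{u>\varepsilon\}$, so $d\beta$ is carried by $\{u=0\}$. Moreover $\hat\gamma_n\to\beta$ and $\hat\gamma_n^{-1}\to\beta^{-1}$ almost everywhere.

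*3. The lower bound.* On a compact interval $J\subset\{u<1\}$, (7) gives
$$T_n(\hat\psi_n;J)\to v|J|+\sigma^{-2}\int_J(f-g\circ\beta)^2 .$$
On a compact interval $J\subset\{u>1\}$ we have $|\hat\gamma_n(J)|\le n^{-1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. The oscillation of $G\circ\hat\gamma_n$ on $J$ is then at most $2n^{-\varepsilon}\max_i|Z_i|=o(\sigma_n)$. Hence
$$\liminf T_n(\hat\psi_n;J)\ge\sigma^{-2}\int_J(f-\bar f_J)^2 .$$
Exhaust the components of both sets by such intervals, and use (6). This gives
$$
\liminf\sigma_n^{-2}\widehat D^a(\hat\psi_n)\ge2v-av|\{u\ge1\}|+\sigma^{-2}M(u,\beta)\ge2v-\kappa\|u\|^2 .
$$
The last inequality is the definition of $\kappa$ if $\max u\ge1$, and is trivial otherwise. Adding the penalty,
$$\liminf\sigma_n^{-2}\mathcal O_n(\hat\psi_n)\ge2v+(\liminf L_n-\kappa)N^2>2v,$$
which contradicts (8).

*4. Conclusion.* Thus $P(\hat\psi_n\in\mathcal B_n)\to1$. By (C2) and $\liminf L_n>0$, equation (5) reads $\widehat D^a=D^a+2v\sigma_n^2+o_P(\lambda_n)$ on $\mathcal B_n$. Proposition 1 completes the proof. ∎

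### C.2. Proof of Theorem 1(ii)

Pass to a subsequence with $L_n\to L<\kappa$, and choose a profile for which
$$\Delta=av|\{u\ge1\}|-\sigma^{-2}M(u,\beta)-L\|u\|^2>0 .$$
For fixed $u$, $M$ is continuous under weak convergence of $d\beta$. We may therefore assume that $d\beta$ has finitely many atoms $y_k$, with masses $p_k>0$ summing to one.

Fix $0<\varepsilon<1$, and let $\omega_f$ be the modulus of continuity of $f$. In this proof, $C$ does not depend on $\varepsilon$.

*1. Target values.* For each point of a grid of mesh at most $\varepsilon$, take the nearest points of $\{u\le1\}$ on its left and on its right, where these exist. A grid point in $\{u\le1\}$ is its own nearest point. Call the selected points *cut points*, and call the components of their complement *gaps*.

Each gap either has length at most $\varepsilon$ or is a component of $\{u>1\}$. Let $\varphi$ be the step function equal to the mean of $f$ on each gap. Then
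$$
\int_{\{u\ge1\}}(f-\varphi)^2\le\sum_J\int_J(f-\bar f_J)^2+\omega_f(\varepsilon)^2, \tag{9}
$$
where the sum is the one in Definition 2.

*2. Perturbing the profile.* Let $U\subset\{u<1\}$ be a finite union of compact intervals with $|\{u<1\}\setminus U|<\varepsilon$. Let $O\subset\{u>\frac12\}$ be a relatively open set of measure less than $\varepsilon$ containing the cut points at which $u=1$. Put $W=\{u\ge1\}\setminus O$.

Choose a smooth $\chi$ that is negative at those cut points, zero at the $y_k$, and positive at all other points of $I\setminus O$. For small $\delta>0$, the function $\tilde u=u+\delta\chi$ satisfies:

- $\tilde u\ge0$, with zero set exactly $\{y_k\}$;
- $\tilde u<1$ on $U$ and at every cut point;
- $\tilde u>1$ on $W$;
- $L\|\tilde u\|^2\le L\|u\|^2+\varepsilon$.

The compact set $W$ is covered by finitely many compact intervals $J_1,\dots,J_m\subset\{\tilde u>1\}$. Each of them lies in a single gap.

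*3. A competitor in $\mathbb H_{d_n}$.* Choose $u_n\in\mathbb H_{d_n}+\mathbb R$ with $u_n\to\tilde u$ in $W^{2,2}$. Let $N_k$ be disjoint closed interval neighborhoods of the $y_k$ in $I$. For large $n$ there are $b_{k,n}\in\mathbb H_{d_n}+\mathbb R$, bounded in $W^{2,2}$, that equal $1$ on $N_k$ and $0$ on the other $N_l$. To obtain them, use samples of a fixed smooth cutoff as cardinal B-spline coefficients, or the cutoff itself if $d_n=\infty$.

Put $\mu_{k,n}=\int_{N_k}n^{-u_n}$. Since $u_n\to\tilde u$ uniformly and $\min_{N_k}\tilde u=0$, we have $\log\mu_{k,n}=o(\log n)$. Let $\psi_n$ be the centered version of
$$-u_n\log n+\sum_kb_{k,n}\log(p_k/\mu_{k,n}),$$
and let $\gamma_n$ be its warp.

The exponential of the displayed function has integral $p_k$ on $N_k$. It tends to zero uniformly outside any neighborhood of $\{y_k\}$. Hence $d\gamma_n\to d\beta$ weakly, and $-\log\gamma_n'/\log n\to\tilde u$ in $W^{2,2}$. The warps $\gamma_n$ are deterministic.

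*4. A favorable event.* We have $|\gamma_n(J_j)|=o(1/n)$. So on $J_j$, the function $G\circ\gamma_n$ takes values in the convex hull of at most three of the $Z_i$. Intervals in different gaps are separated by a cut point, near which $\tilde u<1$. The distance between their images, multiplied by $n$, therefore tends to infinity, and for large $n$ they involve different indices $i$.

Let $E_n$ be the event that each of these at most $3m$ observations lies within $\varepsilon\sigma_n$ of the value of $\varphi$ on its gap. This requires boundedly many independent normal variables to lie in intervals of length $2\varepsilon$ with bounded centers. Hence $P(E_n)\ge\pi_0$ for some $\pi_0>0$ independent of $n$.

*5. The value of the objective.* On $E_n$,
$$T_n(\psi_n;W)\le\sigma^{-2}\int_W(f-\varphi)^2+C\varepsilon+o(1).$$
By (7),
$$T_n(\psi_n;U)\le v|\{u<1\}|+\sigma^{-2}\int_{\{u<1\}}(f-g\circ\beta)^2+o_P(1).$$
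The remaining set has measure at most $2\varepsilon$, and $E(Z_i^2\mid E_n)\le C\sigma_n^2$ for every $i$. By Markov's inequality, its contribution to $T_n$ is at most $C\varepsilon$ with conditional probability at least $1/2$ given $E_n$.

Combine these bounds with (6) and (9). With probability at least $\pi_0/2-o(1)$,
$$
\sigma_n^{-2}\mathcal O_n(\psi_n)\le2v-\Delta+C\big(\varepsilon+\omega_f(\varepsilon)^2\big).
$$
For small $\varepsilon$ the right side is at most $2v-\Delta/2$. By (5), however, $\sigma_n^{-2}\mathcal O_n\ge2v-o_P(1)$ on $\mathcal B_n$. Hence $\hat\psi_n\notin\mathcal B_n$ with probability at least $\pi_0/2-o(1)$. ∎

### C.3. Proof of Theorem 2

For $q=\gamma'$ we have $S\le CR_\psi$. Lemmas 3 and 4, together with (C2), give
$$\widehat D^0(\psi)=D^0(\psi)+2v\sigma_n^2+R_\psi^2\,o_P(\lambda_n)$$
over all of $\mathbb H$. Proposition 1 gives consistency and $D^0(\hat\psi_n)=o_P(\lambda_n)$. Since $\hat\gamma_n'$ converges uniformly in probability to $\gamma_0'>0$, this proves (i) and the sufficiency in (ii).

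For the necessity, suppose that $\lambda_n\le L\sigma_n^2n^{-1/3}$ along a subsequence, for some finite $L$.

*1. Local perturbations.* Let $c_0=2\|\gamma_0'\|_\infty+2$, and take $b\in C_c^\infty(0,1)$ equal to $c_0$ on $[\frac13,\frac23]$. Fix $0<\rho<1$ and put $m=\lfloor(\rho n)^{1/3}\rfloor$. For $z\in\{0,1\}^m$, define
$$\gamma^z(t)=\gamma_0(t)+\frac1n\sum_{k=0}^{m-1}z_k\,b(mt-k).$$
Below, constants do not depend on $\rho$, and $n$ is large.

We have $\|\gamma^z-\gamma_0\|_{W^{3,2}}\le C\rho$ and $\|(\gamma^z-\gamma_0)'\|_\infty\le Cm/n\to0$. Thus $\gamma^z$ is the warp of some $\psi^z\in\mathbb H$ with $\|\psi^z-\psi_0\|\le C\rho$. By (1), $D^0(\psi^z)\le C/n$.

Let $\gamma^{\mathbf 1}$ be the warp with all $z_k=1$. Then $X^0(\psi^z)=X^0(\psi_0)+\sum_kz_k\Delta_k$, where
$$
\Delta_k=\sum_{i,j}A^k_{ij}\xi_i\eta_j,\qquad 
A^k_{ij}=\int_{k/m}^{(k+1)/m}e_i\,\big[(e_j\circ\gamma^{\mathbf 1})(\gamma^{\mathbf 1})'-(e_j\circ\gamma_0)\gamma_0'\big].
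$$

*2. The gain from one block.* The matrix $A^k$ has $O(n/m)$ nonzero rows, each with $\sum_j|A^k_{ij}|\le C/n$. Hence $E\Delta_k^2\le C/(nm)$.

For a lower bound, consider the at least $cn/m$ indices $i$ for which $e_i$ is supported in the middle third of the $k$th block. On that support, $\gamma^{\mathbf 1}=\gamma_0+c_0/n$. The two images of the support are therefore at least $2/n$ apart, and no $e_j$ is nonzero on both.

At most $C$ of the $e_j$ are nonzero on the image under $\gamma_0$. Their entries $A^k_{ij}$ sum to $-\int e_i\gamma_0'\le-c/n$. Thus $\sum_j(A^k_{ij})^2\ge c/n^2$, and $E\Delta_k^2\ge c/(nm)$.

The variable $\Delta_k$ is symmetric, and conditioning on $\eta$ gives $E\Delta_k^4\le9(E\Delta_k^2)^2$. By Hölder's inequality, its positive part satisfies $E\Delta_k^+\ge\frac16(E\Delta_k^2)^{1/2}$.

*3. The total gain.* The warps $\gamma^{\mathbf 1}$ and $\gamma_0$ map each block onto the same interval. Hence $\Delta_k$ and $\Delta_l$ are independent when $|k-l|\ge2$. The sum $\sum_k\Delta_k^+$ therefore has mean at least $c\sqrt{m/n}$ and variance at most $C/n$. Also $E[X^0(\psi_0)^2]\le C/n$.

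Choose $z_k=\mathbf 1\{\Delta_k>0\}$. By Chebyshev's inequality, there is $c_1>0$ such that, with probability tending to one,
$$X^0(\psi^z)\ge c_1\rho^{1/6}n^{-1/3}.$$

*4. Comparison.* Put
$$H_n(\psi)=n^{1/3}\sigma_n^{-2}\big[\mathcal O_n(\psi)-2v\sigma_n^2-\lambda_n\|\psi_0\|^2\big].$$
The bounded-variation form of Lemma 4 gives $H_n(\psi^z)\le-2c_1\rho^{1/6}+CL\rho+o_P(1)$. Fix $\rho$ so small that $CL\rho<c_1\rho^{1/6}$. Then $H_n(\hat\psi_n)\le-c_1\rho^{1/6}$ with probability tending to one.

The same lemma gives
$$
\inf_{\|\psi-\psi_0\|\le\varepsilon}H_n\ge-2n^{1/3}\sup_{\|\psi-\psi_0\|\le\varepsilon}|X^0|-CL\varepsilon-o_P(1).
$$
By Lemma 3(c) and Markov's inequality, for a small fixed $\varepsilon$ the right side exceeds $-c_1\rho^{1/6}$ with probability at least $3/4$ for large $n$. Hence $P(\|\hat\psi_n-\psi_0\|>\varepsilon)\ge1/2$ for all large $n$ in the subsequence. ∎

### C.4. Proof of Theorem 3

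By Lemmas 3(b) and 4, $\sigma_n^{-2}\mathcal O_n$ converges in probability, uniformly on bounded sets, to the continuous functional
$$\mathcal L(\psi)=\sigma^{-2}D_w(\psi)+2v\int_0^1w(\gamma_\psi').$$
Every element of $\mathbb H$ is a limit of elements of $\mathbb H_{d_n}$.

(i) Consistency therefore implies that $\psi_0$ minimizes $\mathcal L$ over $\mathbb H$. For $h\in\mathbb H$, (1) and the uniform continuity of $g$ give $D_w(\psi_0+sh)=o(|s|)$ as $s\to0$. So the derivative of the second term vanishes at $\psi_0$:
$$
\int_0^1w'(\gamma_0')\,\gamma_0'\,\Big(h-\int_0^1h\gamma_0'\Big)=0 .
$$
This identity is unaffected by adding a constant to $h$, so it holds for all smooth $h$. It follows that $w'\circ\gamma_0'$ is constant.

(ii) On the ball $\|\psi\|\le A$ we have $\mathcal L\ge2ve^{-A/2}$. For $\psi(t)=k(t-\frac12)$ we have $\int\sqrt{\gamma'}\le2/\sqrt k$, so $\mathcal L(\psi)\le C/\sqrt k$. This linear function belongs to every $\mathbb H_d$. Fixing $k$ large shows that $P(\|\hat\psi_n\|\le A)\to0$ for every $A$. ∎

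### C.5. Proof of Corollary 1

Here (C1) holds with $\tilde\psi_n=\psi_0$, and $K_n=O(n^{-1/3})$.

(i) Let $a>0$. Consistency forces $\liminf L_n\ge\kappa>0$, and then $\lambda_n\to0$ gives $\sigma_n=o(\log n)$. Conversely, $\lambda_n=\sigma_n^2/\log^2n$ works, because $\kappa<\kappa_0\le1/4$. For $a=0$ use Theorem 2(ii), taking $\lambda_n=\sigma_nn^{-1/6}$ for the sufficiency.

(ii) By Proposition 2, $\kappa<av\kappa_0$ for every signal, and $\kappa\to av\kappa_0$ as $\operatorname{osc}g\to0$. Now apply both parts of Theorem 1.

(iii) The claim for $a=0$ follows from Theorem 2(i). For $a>0$, consistency gives $\lambda_n\ge c/\log^2n$ for large $n$. Compare $\hat\psi_n$ with $(1-s)\hat\psi_n$, where $0<s<1$. By (5) and the Lipschitz continuity of $g$ and of $\psi\mapsto\gamma_\psi$, with probability tending to one,
$$
\tfrac12\lambda_ns\|\psi_0\|^2\le C\|f-g\circ\hat\gamma_n\|_2^2+Cs^2+O_P(n^{-1/3}\log^3n).
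$$
Take $s=\lambda_n\|\psi_0\|^2/(4C)$. The remainder is $o_P(\lambda_n^2)$, so $\|f-g\circ\hat\gamma_n\|_2\ge c\lambda_n$ with probability tending to one. ∎
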